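# Number of Reference Steps Needed to Guarantee Finite Excitation of Polynomial Regressors in MRAC under Continuous Matched Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite model reference adaptive control (MRAC) with resetting filters assumes that a reference step makes the regressor finitely exciting. This paper asks how many steps guarantee such excitation when the uncompensated matched term, made up of parameter error and disturbance, is only known to be continuous. The plant has a controllable linear part with $n$ states and $m$ inputs, and the regressor consists of all monomials of degree at most $d$. Finitely many steps suffice for every $d$ if and only if $m=1$ and $n\le2$. For $n=2$, $m=1$, the least number lies between $d(d+3)/12$ and $d^2/2+1$. If $m\ge2$ or $n\ge3$, no finite sequence of steps works for $d\ge4$, and none with commensurate spacings works for $d\ge2$. When bounds on the initial state, the uncompensated term and its rate are known, arbitrarily small steps suffice for every such plant. Their least number is of order $d^{n-1}$ for fixed $n$, and it equals $d$ for $n=2$, $m=1$. For the wing-rock regressor, any three steps suffice under continuity alone, whereas two may fail.

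## I. Introduction

Classical adaptive laws identify the plant parameters when the regressor is *persistently exciting* (PE). For linear plants, this requirement can be checked in advance by counting the spectral lines of the reference [2]. Composite laws with memory need only *finite excitation* (FE). However, FE is usually imposed on the closed-loop trajectory, which is unknown at the design stage.

The resetting scheme of Glushchenko, Petrov and Lastochkin [1] relies on a particular form of this hypothesis. Its reference is piecewise constant, its filters are cleared when the reference changes, and each change is assumed to make the nonlinear regressor FE [1, Assumption 3]. The later scheme [3] likewise assumes FE after each reset. It is natural to ask whether steps can enforce this property, and how many are required.

Three groups of results are related to the question. The first concerns linear systems, for which nonsmooth or piecewise-constant inputs provide identifiability and rank conditions [4]–[6]. The second concerns nonlinear systems with exact, disturbance-free models [7]–[10]. The third admits bounded disturbances and makes the excitation large enough to dominate them [11]. To the author's knowledge, none of these gives a step count for a nonlinear regressor that is valid for every adaptive law and for disturbances larger than the steps.

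Such a count is conceivable because a continuous signal cannot cancel a jump. Each step leaves a corner in the trajectory. A polynomial regressor fails to be FE exactly when the trajectory lies on an algebraic hypersurface. The problem is therefore to find how many prescribed corners such a hypersurface can carry.

The main contributions are as follows:

1. The plants for which steps can guarantee FE of all linearly independent polynomial regressors, under arbitrary continuous mismatch, are characterized.
2. For single-input second-order plants, a test on the step magnitudes is obtained, and its quadratic order in the degree is shown to be optimal.
3. Under known bounds on the initial state, the mismatch and its rate, the optimal order of the number of small steps is found in every dimension.
4. For the wing-rock example of [1], the FE assumption is replaced with the presence of three steps after the reset.

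Section II introduces the notation, and Section III states the problem. Section IV presents the main results, and Section V applies them to the adaptive loop. Section VI compares them with known conditions, and Section VII treats the wing-rock plant. The proofs are given in the Supplementary Material at the end.

## II. Preliminaries

Below, $\|\cdot\|$ is the Euclidean norm of a vector or of the coefficients of a polynomial, and $B^\dagger$ is the Moore–Penrose inverse. For $d\ge1$, the vector $\Phi_d(x)$ lists all
$$p=\binom{n+d}{n}$$
monomials in $x\in\mathbb R^n$ of degree at most $d$.

**Definition 1.** A regressor $\Phi(x(t))$ is FE on $[0,T]$ with level $\alpha>0$ if
$$\int_0^T\Phi(x(t))\Phi^{\rm T}(x(t))\,dt\ge\alpha I. \tag{1}$$

For continuous signals, FE fails if and only if $c^{\rm T}\Phi(x(t))\equiv0$ for some $c\ne0$. In particular, if $\Phi_d$ is FE, so is every regressor with linearly independent polynomial entries of degree at most $d$.

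**Definition 2.** A *staircase* is a piecewise-constant function $r:[0,T]\to\mathbb R^m$ with finitely many *steps*
$$\rho_k=r(t_k^+)-r(t_k^-)\ne0,\qquad 0<t_1<\dots<t_N<T.$$
It is *clocked* if all $t_k-t_1$ are integer multiples of one period.

## III. Problem Statement

### A. System Dynamics

The plant and controller of [1] are considered, with a matched disturbance $\delta$ added:
$$\dot x=A_px+B_p\big(u+\Theta^{\rm T}\Phi(x)+\delta\big),\qquad u=K_xx+K_rr-\hat\Theta^{\rm T}\Phi(x).$$
The function $\Phi$ is locally Lipschitz, and $K_r$ is invertible. Put $A=A_p+B_pK_x$, $B=B_pK_r$ and $\tilde\Theta=\Theta-\hat\Theta$. Then
$$\dot x=Ax+B(r+w),\qquad w=K_r^{-1}\big(\tilde\Theta^{\rm T}\Phi(x)+\delta\big). \tag{2}$$
The signal $w$ is called the *mismatch*.

**Assumption 1.** The pair $(A,B)$ is controllable, and $B\in\mathbb R^{n\times m}$ has full column rank.

**Assumption 2.** The mismatch $w$ is continuous on $[0,T]$.

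Both assumptions are in force throughout. The second holds for any adaptive law with continuous estimates, provided that $\delta$ is continuous and $\Theta$ does not jump in the window. Conversely, if the law has a solution along a trajectory of (2), then $\delta=K_rw-\tilde\Theta^{\rm T}\Phi(x)$ produces that trajectory. Hence $w$ is treated as an arbitrary continuous signal.

### B. Reference Signal

The filters are reset at $t=0$, and $r$ is a staircase on $[0,T]$. Unlike in [1], the steps inside this window do not trigger further resets.

**Definition 3.** A staircase *forces* $\Phi$ if $\Phi(x(t))$ is FE on $[0,T]$ for every $x(0)$ and every continuous $w$. It *$L$-forces* $\Phi$ if this holds whenever
$$\|x(0)\|\le L,\qquad \|w(t)\|\le L,\qquad \|w(t)-w(t')\|\le L|t-t'|. \tag{3}$$

Let $N_c(d)$ be the least number of steps of a staircase that forces $\Phi_d$, with $N_c(d)=\infty$ if there is none.

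Let $N_b(d)$ be the least $N$ with the following property. For all $L,R>0$, some staircase with at most $N$ steps and $\|r(t)\|\le R$ $L$-forces $\Phi_d$. A constant set-point can be absorbed into $w$, so $R$ bounds the deviation from it.

**Goal.** Determine when $N_c(d)$ and $N_b(d)$ are finite, find their growth in $d$, and construct references that attain it.

## IV. Main Result

Subsection A identifies the plants for which continuity of the mismatch is insufficient. Subsection B treats the remaining nontrivial case. Subsection C adds the bounds (3).

### A. Dependence on the Plant Dimensions

**Theorem 1.**

1. A staircase forces $\Phi_1$ if and only if its steps span $\mathbb R^m$. If $n=1$, one step forces $\Phi_d$ for every $d$.
2. If $m\ge2$, no staircase forces $\Phi_2$.
3. If $m=1$ and $n\ge3$, no clocked staircase forces $\Phi_2$.
4. If $m=1$, no staircase forces $\Phi_4$ for $n\ge3$, none forces $\Phi_3$ for $n\ge4$, and none forces $\Phi_2$ for $n\ge7$.

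Item 3 has a short explanation. For every constant $C$, the signal $y=C\sin^3\omega t$ satisfies
$$3y\ddot y-2\dot y^2+9\omega^2y^2=0. \tag{4}$$
Changing $C$ at a zero of the sine produces an arbitrary jump of $y^{(3)}$. Thus a third-order plant can receive any number of clocked steps while its state stays on one quadric.

### B. Second-Order Plants

**Theorem 2.** Let $n=2$ and $m=1$. Every staircase for which the magnitudes $|\rho_k|$ take more than $d^2/2$ distinct values forces $\Phi_d$. No staircase with at most $d(d+3)/12$ steps forces $\Phi_d$. Consequently,
$$\frac{d(d+3)}{12}<N_c(d)\le\Big\lfloor\frac{d^2}{2}\Big\rfloor+1. \tag{5}$$

The sufficient condition does not involve the step times, the overall amplitude or the matrix $A$. Together, Theorems 1 and 2 show that $N_c(d)$ is finite for every $d$ if and only if $m=1$ and $n\le2$.

**Remark 1.** A large number of steps alone is not sufficient. The oscillation $\ddot y=-\operatorname{sign}y$ with $\dot y^2/2+|y|=1$ is driven by a square wave and stays on the quartic $(\dot y^2/2-1)^2=y^2$.

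### C. Mismatch with a Known Rate Bound

**Theorem 3.** For every pair $(A,B)$ satisfying Assumption 1,
$$\frac{p-1}{nd}-1\le N_b(d)\le 2n(n+1)\binom{n+d-1}{d}. \tag{6}$$
Hence $N_b(d)$ is of order $d^{n-1}$ for fixed $n\ge2$. If $n=2$ and $m=1$, then $N_b(d)=d$.

The upper bounds are attained by
$$r(t)=\frac{R}{\max\|s\|}\,s(t/\varepsilon), \tag{7}$$
where the piecewise-constant pattern $s$ depends only on $(A,B)$ and $d$. For given $L$ and $R$, there are $c,\varepsilon_0>0$ such that (1) holds for $\Phi_d$ with $\alpha=c\,\varepsilon^{2nd+1}$, for all $0<\varepsilon\le\varepsilon_0$ and all data satisfying (3).

If $n=2$ and $m=1$, the pattern may take any $d+1$ distinct values on consecutive unit intervals and then keep the last one.

**Remark 2.** For a single-input second-order plant under (3), it is therefore enough to deliver a set-point change as $d$ equal, sufficiently rapid steps. The bounds (3) reduce the necessary number from order $d^2$ to exactly $d$. The guaranteed level of excitation can be very small.

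## V. Stability Analysis

Let $\delta=0$, and let $\Theta$ be constant after the last reset at $t=0$. This is Case 1 of [1]. The filters of [1] start from zero and satisfy
$$\dot\Phi_f=-k\Phi_f+\Phi,\qquad \dot\varphi=-l\varphi+\Phi_f\Phi_f^{\rm T},\qquad \dot\Omega=e^{-\sigma t}(\det\varphi)^2.$$
The tracking error $e$ and the parameter error obey
$$\begin{aligned}\dot e&=Ae+B_p\tilde\Theta^{\rm T}\Phi,\\ \dot{\tilde\Theta}&=-\Gamma_1\Phi e^{\rm T}PB_p-\Gamma_2\Omega^2\tilde\Theta,\\ \dot\Gamma_2&=\lambda_1\Gamma_2-\lambda_2\Gamma_2^2\Omega^2.\end{aligned} \tag{8}$$
Here $A^{\rm T}P+PA=-Q$, the matrices $P,Q,\Gamma_1$ are symmetric positive definite, and $k,l,\sigma,\lambda_1,\lambda_2,\Gamma_2(0)>0$.

**Proposition 1.** In this setting, suppose that $r$ is bounded and that its restriction to $[0,T]$ forces $\Phi$. Then, from every initial condition, $\Omega(T)>0$ and $(e,\tilde\Theta)$ tends to zero exponentially.

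The convergence argument is that of [1]. Its excitation hypothesis is now a condition on $r$ alone.

**Proposition 2.** If a staircase forces $\Phi$, then for every $L$ one level $\alpha>0$ serves all data satisfying (3). If the staircase is repeated periodically, $\Phi$ is PE along every bounded solution of (2) with bounded Lipschitz mismatch.

## VI. Comparison with Known Excitation Conditions

### A. Comparison with Conditions for Linear Systems

Using input discontinuities to obtain identifiability is an established idea [4], and item 1 of Theorem 1 is an instance of it. Piecewise-constant inputs with rank guarantees are constructed in [5], [6]. Inputs that are informative for all controllable discrete-time linear systems are characterized in [12], and prior knowledge and bounded noise are considered in [13]. Theorem 1 shows that, for $m\ge2$, the robust guarantee provided by jumps is already lost for quadratic regressors.

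### B. Comparison with Conditions for Nonlinear Systems

Richness of references for nonlinear adaptive loops is studied in [7], using asymptotic tracking. Inputs that excite monomial bases of discrete-time flat systems are designed in [8]. Universal inputs for analytic systems are obtained in [9], and steps and pulses for bilinear systems are examined in [10]. These works use exact finite-dimensional models. In (2), the mismatch ranges over an infinite-dimensional class. For the same reason, the lower bounds above are worst-case statements, and a particular disturbance-free loop may need fewer steps.

### C. Comparison with Universal Differential Equations

Rubel [14] and Duffin [15] obtained flexible solutions of algebraic differential equations by gluing rescaled bumps. Items 3 and 4 of Theorem 1 adapt their idea to prescribed jumps of the highest derivative. Theorem 2 measures how far this flexibility extends to first-order equations.

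## VII. Wing-Rock Example

The example of [1] has $\dot x_1=x_2$, a single input acting on $x_2$, and the regressor
$$\Phi_{wr}(x)=\begin{bmatrix}x_1&x_2&|x_1|x_2&|x_2|x_2&x_1^3\end{bmatrix}^{\rm T}.$$
It is not polynomial, and its structure gives a stronger conclusion than Theorem 2.

**Theorem 4.** For this plant, every staircase with at least three steps forces $\Phi_{wr}$, whatever the step times and heights. A two-step staircase with $\rho_2=2\rho_1$ does not force it.

Thus any three steps after a reset replace Assumption 3 of [1] for this plant. By Proposition 2, every nonconstant square wave makes $\Phi_{wr}$ PE along bounded solutions with bounded Lipschitz mismatch, however small its amplitude.

## VIII. Conclusion and Future Work

Under arbitrary continuous mismatch, reference steps can guarantee FE in every polynomial degree only for single-input plants of order at most two. For order two, the number required is of order $d^2$. Under the bounds (3), order $d^{n-1}$ small steps are necessary and sufficient.

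The leading constants in (5) and (6) remain open, except for the value $N_b(d)=d$ when $n=2$, $m=1$. Finiteness of $N_c(d)$ is undecided in five single-input cases: $(n,d)=(3,2),(3,3),(4,2),(5,2),(6,2)$. In these cases only unclocked staircases could work.

## Supplementary Material

A nonzero polynomial $h$ is said to *hide* $r$ if $h(x(t))\equiv0$ for some solution of (2) with continuous $w$. Thus $r$ forces $\Phi_d$ exactly when no polynomial of degree at most $d$ hides it. Linear changes of the state preserve this property.

For $m=1$, canonical coordinates $x=(y,\dot y,\dots,y^{(n-1)})$ are used. Linear state feedback can be absorbed into $w$. The solutions of (2) are therefore exactly the piecewise $C^n$ functions $y\in C^{n-1}$ whose $n$th derivative jumps by $\rho_k$ at $t_k$ and is continuous elsewhere.

### A. Proof of Theorem 1

One construction is used twice. Let $\zeta:[0,T]\to\mathbb R^m$ be continuous and piecewise $C^1$, with $\dot\zeta-r$ continuous. Solve
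$$\dot x=(I-BB^\dagger)Ax+B\dot\zeta,\qquad x(0)=B\zeta(0). \tag{9}$$
Then $B^\dagger x=\zeta$, and (2) holds with the continuous mismatch $w=\dot\zeta-r-B^\dagger Ax$.

*Item 1.* Suppose that the steps span $\mathbb R^m$ and $c^{\rm T}x+c_0\equiv0$. The jumps of the derivative give $c^{\rm T}B\rho_k=0$. Hence $c^{\rm T}B=0$ and $c^{\rm T}Ax\equiv0$. Repeating the argument gives $c^{\rm T}A^jB=0$ for all $j$, so $c=0$ and $c_0=0$.

If some $\ell\ne0$ is orthogonal to all steps, take $\zeta(t)=\int_0^t(r(\tau)-r(0))\,d\tau$ in (9). Then $\ell^{\rm T}B^\dagger x$ hides $r$.

If $n=1$, a step makes $x$ nonconstant. It then takes infinitely many values, so no nonzero polynomial vanishes along it.

*Item 2.* Take $(\zeta_1,\zeta_2)=(\cos\theta,\sin\theta)$ and $\dot\zeta_i=r_i$ for $i>2$. Choose $\theta(t_k)$ and the jump $j_k$ of $\dot\theta$ so that $j_k(-\sin\theta(t_k),\cos\theta(t_k))$ equals the first two components of $\rho_k$. Piecewise cubic interpolation provides such a continuous $\theta$. By (9), the polynomial $(B^\dagger x)_1^2+(B^\dagger x)_2^2-1$ hides $r$.

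*Items 3 and 4.* It suffices to hide $r$ for a chain of $q\le n$ integrators, because the remaining states are obtained by integration.

For item 3, take $q=3$ and choose $\omega>0$ with $\omega(t_k-t_1)\in\pi\mathbb Z$ for all $k$. Put $y=C_k\sin^3\omega(t-t_1)$ on the interval following the $k$th step, and use $C_0=0$ before the first step. Then $y\in C^2$, and $y^{(3)}$ jumps by $\pm6\omega^3(C_k-C_{k-1})$ at $t_k$. Choose $C_k$ recursively to make this jump equal to $\rho_k$. The quadratic (4) hides $r$.

For item 4, let $\beta(\tau)=\tau^q(1-\tau)^{q+1}$ on $[0,1]$ and $\beta=0$ elsewhere. For $\varepsilon>0$ smaller than all gaps between steps, put
$$y(t)=\frac{\varepsilon^q}{q!}\sum_k\rho_k\,\beta\Big(\frac{t-t_k}{\varepsilon}\Big).$$
Then $y\in C^{q-1}$, and the only jumps of $y^{(q)}$ are the $\rho_k$. At every instant, $(y,\varepsilon\dot y,\dots,\varepsilon^{q-1}y^{(q-1)})$ is a multiple of some value of $(\beta,\dots,\beta^{(q-1)})$. It remains to find a nonzero homogeneous form vanishing on the latter vector.

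For $q=3$, use
$$12(5\beta'^2-7\beta\beta'')^2=(6\beta'^2-7\beta\beta'')(49\beta+\beta')^2. \tag{10}$$
To verify it, put $z=\beta'/\beta=3/\tau-4/(1-\tau)$ and $u=1/(\tau(1-\tau))$. Then
$$-7z'-z^2=12u^2,\qquad -7z'-2z^2=u(49+z).$$
Eliminating $u$ and multiplying by $\beta^4$ gives (10).

For general $q$, the polynomials $\beta,\dots,\beta^{(q-1)}$ are divisible by $\tau(1-\tau)^2$, with quotients of degree at most $2q-2$. A vanishing form of degree $d$ therefore exists whenever
$$\binom{q+d-1}{d}>d(2q-2)+1.$$
This reads $20>19$ for $(q,d)=(4,3)$ and $28>25$ for $(q,d)=(7,2)$. ∎

### B. Proof of Theorem 2

*Upper bound.* Let $h$, of degree at most $d$, hide a staircase with at least one step. Let $g$ be the product of its distinct irreducible factors, omitting $x_2$ and the factors that depend only on $x_1$.

Where $\dot y\ne0$, the function $y$ is locally strictly monotone, so the omitted factors vanish only at isolated times. Hence $g(x(t))=0$ there. Every step time is a limit of such times, because the two one-sided accelerations differ. Thus all the points $x(t_k)$ lie on $g=0$.

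The polynomials $g$ and $\partial g/\partial x_2$ are coprime. Let $I_X$ be their intersection multiplicity at $X=(\xi,\eta)$. Two standard facts are used [16]:
$$\sum_XI_X\le d(d-1),\qquad I_X=\sum_{i\ne j}\operatorname{ord}_{x_1-\xi}(v_i-v_j). \tag{11}$$
The first is Bézout's theorem. In the second, $x_2=v_i(x_1)$ are the Puiseux roots of $g$ through $X$, and every term is positive. It follows by substituting these roots into $\partial g/\partial x_2$.

Fix $X$ and consider all one-sided accelerations at the steps that occur at $X$.

Suppose that $\eta\ne0$ and that these accelerations take $\nu$ distinct values. An acceleration $a$ gives an arc of the trajectory, and hence a Puiseux root, of the form
$$x_2=\eta+(a/\eta)(x_1-\xi)+o(x_1-\xi).$$
By (11), $I_X\ge\nu(\nu-1)$. The steps at $X$ are differences of these accelerations, so they have at most $\nu(\nu-1)/2\le I_X/2$ distinct magnitudes.

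Suppose that $\eta=0$ and that the accelerations take $\nu$ distinct nonzero values. Each such value $a$ gives $x_2\sim a(t-t_k)$ and $x_1-\xi\sim a(t-t_k)^2/2$. It therefore gives two conjugate roots with leading terms $\pm\sqrt{2a(x_1-\xi)}$. These $2\nu$ roots differ pairwise at order $1/2$, so $I_X\ge\nu(2\nu-1)$. Allowing also for the acceleration zero, the number of magnitudes is at most
$$\nu(\nu+1)/2\le(I_X+1)/2.$$

Since $x_2$ does not divide $g$, at most $d$ points of the curve have $\eta=0$. The total number of distinct magnitudes is at most $(d(d-1)+d)/2=d^2/2$.

*Lower bound.* A staircase without steps is hidden by item 1 of Theorem 1. Let $1\le N\le d(d+3)/12$, so that $d\ge3$. Put $q=\lceil d/3\rceil$, which gives $q\le d-q$.

Consider the monomials $x_1^ix_2^j$ with $0\le i<q$ and $i+j\le d-q$. Their number is
$$qd-\tfrac32q(q-1)=\frac{d(d+3)+(3q-d)(3-3q+d)}{6}\ge2N.$$
Under $x_2=x_1^q$ they become distinct powers of $x_1$. Let $\mathcal V$ be spanned by $2N$ of them.

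Put $f_0(Y)=Y^q$. Choose $\varepsilon>0$ so that the solution $Y_0$ of $Y'=f_0(Y)$, $Y(0)=1$, exists on $[0,\varepsilon T]$. For small $U\in\mathcal V$, the equation
$$x_2=x_1^q+U(x_1,x_2)$$
has a branch $x_2=f_U(x_1)$ near the range of $Y_0$. This branch is smooth in $(U,x_1)$ and equals $f_0$ at $U=0$.

Let $Y_U$ start from $1$ and solve $Y'=f_0(Y)$ and $Y'=f_U(Y)$ alternately, switching at the times $\varepsilon t_k$. Define a smooth map $\Psi$ from a neighborhood of $0\in\mathcal V$ to $\mathbb R^{2N}$ by
$$\Psi_k(U)=\big(f_U-f_0,\ f_Uf_U'-f_0f_0'\big)\big(Y_U(\varepsilon t_k)\big).$$
Then $\Psi(0)=0$. Its derivative at zero sends $U$ to the values of $(u,(f_0u)')$ at the $N$ distinct positive points $Y_0(\varepsilon t_k)$, where $u(Y)=U(Y,Y^q)$.

By Descartes' rule, a nonzero combination of $2N$ powers has at most $2N-1$ positive zeros, counted with multiplicity. The derivative is therefore invertible. By the inverse function theorem, for small $\kappa>0$ there is a small $U$ with
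$$\Psi_k(U)=(0,(-1)^{k+1}\kappa\rho_k),\qquad k=1,\dots,N.$$

For this $U$, the derivative $Y_U'$ is continuous and $Y_U''$ jumps by $\kappa\rho_k$. Hence $y(t)=Y_U(\varepsilon t)/(\kappa\varepsilon^2)$ solves (2) with continuous mismatch. After a rescaling of the coordinates, its state lies on
$$(x_2-x_1^q)(x_2-x_1^q-U)=0,$$
a curve of degree at most $d$. ∎

### C. Proof of Theorem 3

Choose a feedback $K$ and Brunovský coordinates [17], in which $J=A+BK$ consists of integrator chains and the input acts only at their ends. In particular, $J^n=0$.

*Lower bounds.* Take $x(0)=0$ and $w=Kx$. Conditions (3) hold with $L=CR$, where $C$ does not depend on the staircase. Between steps, $x$ is a polynomial of degree at most $n$. For $\deg h\le d$, the function $h(x(t))$ thus belongs to the space of continuous piecewise polynomials of degree at most $nd$ with $N$ knots. This space has dimension $(N+1)nd+1$, and FE requires it to be at least $p$. This proves the left side of (6).

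Now let $n=2$, $m=1$ and $N\le d-1$. Solve $\ddot y=\gamma(t)\dot y$ with $y(0)=0$ and $\dot y(0)=V=8RdT$. Here $\gamma$ is piecewise constant, starts from zero, and jumps by $\rho_k/\dot y(t_k)$ at $t_k$.

While $\dot y\ge V/2$, one has $|\gamma|\le4Rd/V=1/(2T)$. Hence $Ve^{-1/2}\le\dot y\le Ve^{1/2}$ on all of $[0,T]$. The function $\ddot y-r$ is continuous, with derivative $\gamma^2\dot y$ between steps. So (3) holds with an $L$ independent of the staircase. The state lies on at most $d$ lines $x_2-\gamma x_1=\text{const}$, and therefore $N_b(d)\ge d$.

*Construction of the pattern.* For a pattern $s$, let $S'=JS+Bs$ with $S(0)=0$. For a constant $b\in\mathbb R^m$, put $S_b(\tau)=\int_0^\tau e^{J\sigma}Bb\,d\sigma$. Fix $b_1\ne0$ and define
$$\Xi=\Big\{\xi\in\mathbb Z_{\ge0}^n:\ \sum_i\xi_i\le d,\ \min_i\xi_i=0\Big\},\qquad |\Xi|\le n\binom{n+d-1}{d}.$$

For each $(b,\xi)\in\{b_1,0\}\times\Xi$, use $n$ unit intervals of constant input to steer $S$ onto the solution $S_b(\tau)+e^{J\tau}\xi$. This is possible because sampling preserves controllability when $J$ is nilpotent. Then hold $s=b$ for one unit interval. End with a pair having $b=0$, and keep $s=0$ afterwards.

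The pattern has at most $2(n+1)|\Xi|$ steps. For $n=2$, $m=1$, use instead the pattern with $d+1$ distinct values $s_0,\dots,s_d$. In both cases, let $\Sigma$ be the number of unit intervals.

Let $\mathcal H$ be the set of polynomials $H(\tau,z)$, of degree at most $nd$ in $\tau$ and at most $d$ in $z\in\mathbb R^n$, such that
$$a\,\partial_\tau H=\partial_zH\,e^{J\tau}v \tag{12}$$
for some unit vector $(a,v)\in\mathbb R^{1+n}$. By compactness of the sphere, $\mathcal H$ is a closed cone.

**Lemma 1.** If $H\in\mathcal H$ and $H(\tau,S(\tau))=0$ on $[0,\Sigma]$, then $H=0$.

*Proof.* Consider first the general pattern, and suppose that $H\ne0$. Choose $b\in\{0,b_1\}$ with $v+aBb\ne0$. The nonzero polynomial $H_b(\tau,\xi)=H(\tau,S_b(\tau)+e^{J\tau}\xi)$ satisfies
$$a\,\partial_\tau H_b=\partial_\xi H_b\,F(\xi),\qquad F(\xi)=v+aBb+aJ\xi.$$
Let $G(\xi)\ne0$ be its leading coefficient in $\tau$. Comparing the highest powers of $\tau$ gives $\partial_\xi G\,F=0$.

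For each $\xi\in\Xi$, the polynomial $H_b(\cdot,\xi)$ vanishes on an interval, so $G(\xi)=0$. On each coordinate hyperplane, $\Xi$ contains the standard simplex lattice, which determines polynomials of degree at most $d$. Thus $G$ vanishes on all these hyperplanes.

Since $F(0)\ne0$, the field $F$ is transversal to one of them at the origin. As $G$ is constant along the flow of $F$, it vanishes near the origin. Hence $G=0$, a contradiction.

Consider now the second-order pattern. If $a\ne0$, then (12) gives $H(\tau,S(\tau))=H(0,Z(\tau))$, where
$$Z(\tau)=S(\tau)+\int_0^\tau e^{J\sigma}\frac va\,d\sigma.$$
On the $j$th interval, $Z_1'=Z_2+v_1/a$ and $Z_2'=g_j:=s_j+v_2/a$. At least $d$ of the distinct numbers $g_j$ are nonzero. So $H(0,\cdot)$ vanishes on arcs of $d$ distinct parabolas
$$Z_1=(Z_2+v_1/a)^2/(2g_j)+\text{const}.$$
Its degree is less than $2d$, so it is zero, and then $H=0$.

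If $a=0$, take a nonzero $\ell$ orthogonal to $v$. By (12), $H(\tau,z)=\tilde H(\tau,\ell^{\rm T}e^{-J\tau}z)$, where $\tilde H$ has degree at most $d$ in its second argument. On the $j$th interval, $\ell^{\rm T}e^{-J\tau}S(\tau)$ is a polynomial with derivative $s_j(\ell_2-\ell_1\tau)$. These $d+1$ polynomials are distinct roots of $\tilde H$ over the field $\mathbb R(\tau)$. Hence $\tilde H=0$. ∎

By Lemma 1 and compactness, $\|H(\cdot,S)\|_{L_2[0,\Sigma]}\ge2c_1\|H\|$ on $\mathcal H$ for some $c_1>0$. Therefore there is $c_2>0$ such that
$$\|H(\cdot,S+E)\|_{L_2[0,\Sigma]}\ge c_1\|H\| \tag{13}$$
for every $H\in\mathcal H$ and every continuous $E$ with $\sup\|E\|\le c_2$.

*Rescaling.* Put $\mu=R/\max\|s\|$ and apply (7). Write (2) as $\dot x=Jx+B(r+\bar w)$, where $\bar w=w-Kx$. Under (3), $\bar w$ is Lipschitz with constant $C(L+R)$, independently of $\varepsilon$.

Let $D=\operatorname{diag}(\varepsilon^{\kappa_i})$, where $\kappa_i\in\{1,\dots,n\}$ is the number of integrators between the input and $x_i$. Then $\varepsilon D^{-1}JD=J$ and $\varepsilon D^{-1}B=B$. Consequently,
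$$x(\varepsilon\tau)=\mu D\big(W(\tau)+S(\tau)+E(\tau)\big),$$
where
$$\begin{aligned}W'&=JW+B\bar w(0)/\mu,& \mu DW(0)&=x(0),\\ E'&=JE+B\big(\bar w(\varepsilon\tau)-\bar w(0)\big)/\mu,& E(0)&=0.\end{aligned}$$
For all sufficiently small $\varepsilon\le1$, uniformly under (3), one has $\varepsilon\Sigma<T$ and $\sup\|E\|\le c_2$.

For $\deg h\le d$, put $H(\tau,z)=h(\mu D(W(\tau)+z))$. The polynomial $W$ has degree at most $n$ and satisfies $W'(\tau)=e^{J\tau}W'(0)$. Thus $H\in\mathcal H$, however large $W(0)$ is.

Moreover, $H(0,z)=h(x(0)+\mu Dz)$ and $x(0)$ is bounded. Hence $\|H\|\ge c_3\varepsilon^{nd}\|h\|$, with $c_3>0$ independent of $\varepsilon$ and of the data. By (13),
$$\int_0^Th(x(t))^2\,dt\ge c_1^2c_3^2\,\varepsilon^{2nd+1}\|h\|^2.$$
This proves both upper bounds and the stated level. ∎

### D. Proofs of Propositions 1 and 2

For $V=e^{\rm T}Pe+\operatorname{tr}(\tilde\Theta^{\rm T}\Gamma_1^{-1}\tilde\Theta)$, equations (8) give
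$$\dot V=-e^{\rm T}Qe-2\Gamma_2\Omega^2\operatorname{tr}(\tilde\Theta^{\rm T}\Gamma_1^{-1}\tilde\Theta),\qquad \frac{d}{dt}\Gamma_2^{-1}=-\lambda_1\Gamma_2^{-1}+\lambda_2\Omega^2.$$
Thus $\Gamma_2$ stays positive and finite, and $x$ and $\tilde\Theta$ are bounded. The solution exists for all time, and $w$ is continuous. So $\Phi$ is FE on $[0,T]$.

If $c^{\rm T}\Phi_f\equiv0$ on $[0,T]$, then $c^{\rm T}\Phi=c^{\rm T}(\dot\Phi_f+k\Phi_f)\equiv0$, which gives $c=0$. Hence $\varphi(T)>0$ and $\Omega(T)>0$. The function $\Omega$ increases to a finite positive limit, so $\Gamma_2\Omega^2\to\lambda_1/\lambda_2$. Eventually $\dot V\le-\kappa V$ for some $\kappa>0$. This proves Proposition 1.

By the Arzelà–Ascoli theorem, the pairs $(x(0),w)$ satisfying (3) form a compact set. The least eigenvalue of the integral in (1) is continuous and positive on this set, so it has a positive minimum. Applying this bound to each period proves Proposition 2. ∎

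### E. Proof of Theorem 4

Write $y=x_1$ and $v=\dot y$. If FE fails, then for some $c\ne0$,
$$a(y)+b(y)v+c_4|v|v\equiv0,\qquad a(y)=c_1y+c_5y^3,\quad b(y)=c_2+c_3|y|. \tag{14}$$
At a step, denote the state by $(\xi,\eta)$ and the one-sided accelerations by $g_-\ne g_+$. It will be shown that there are at most two steps.

**Case 1: $c_4=0$.** If $b\equiv0$, then $y$ is constant and there is no step. Let $b\not\equiv0$, and suppose that a step occurs.

If $\xi=0$ and $\eta\ne0$, then (14) gives $c_2=0$. Its one-sided derivatives give $c_1\eta\pm c_3|\eta|\eta=0$. Hence $c_3=0$, which contradicts $b\not\equiv0$.

Otherwise, the one-sided derivatives of (14) differ by $b(\xi)(g_+-g_-)$. So $b(\xi)=a(\xi)=0$ and $c_3\ne0$. For $y\ne\xi$ near $\xi$, one has $v=-a(y)/b(y)$. This quotient extends smoothly to $\xi$ from each side, and across $\xi$ if $\xi\ne0$.

If $\eta\ne0$, then $\xi\ne0$ and $\dot v$ is continuous, a contradiction. If $\eta=0$, take a side on which the acceleration $g$ is nonzero. There $v\sim g(t-t_k)$, whereas smoothness of the quotient gives $v=O(y-\xi)=O((t-t_k)^2)$. This is also a contradiction, so there are no steps in Case 1.

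**Case 2: $c_4=1$, after normalization.**

*The motion is monotone.* Let $v(t^*)=0$ and $\xi=y(t^*)$, so that $a(\xi)=0$. If $b(\xi)\ne0$, or if $b(\xi)=a'(\xi)=0$, then (14) gives $|v|\le C|y-\xi|$ near $t^*$. By Grönwall's inequality, $y$ is constant there.

Otherwise $b(\xi)=0\ne a'(\xi)$, and near $t^*$,
$$|v|v=-(a'(\xi)+o(1))(y-\xi).$$
If $a'(\xi)>0$, then $|y-\xi|$ cannot increase from zero, so $y=\xi$ for all later times. Call such a point a *stop*. If $a'(\xi)<0$, then $y=\xi$ for all earlier times. Call such a point a *start*.

It follows that the set $\{v\ne0\}$ is empty or a single interval. Since (14) is odd in $(y,v)$, assume $v>0$ on it. Each step is then a start, a stop, a *crossing* ($\xi=0$, $\eta>0$) or a *node* ($\xi\ne0$, $\eta>0$). Each of the first three kinds occurs at most once. Any passage through $y=0$ with $v>0$ requires $c_2=-v<0$.

*There is at most one node.* At a node, the one-sided derivatives of (14) give
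$$2\eta+b(\xi)=0,\qquad b'(\xi)\eta+a'(\xi)=0.$$
Hence $b(\xi)<0$, and $\xi$ is a multiple root of $\Delta=b^2-4a$.

On each half-line, $\Delta$ is a polynomial of degree at most three. It is not identically zero on a half-line containing a node, since otherwise $v=-b(y)/2$ would be smooth there. Each half-line therefore contains at most one node.

Substituting $4a=b^2$ and $2a'=bb'$ into the identity $3a-\xi a'=2c_1\xi$ gives
$$8c_1\xi=b(\xi)\big(b(\xi)+2c_2\big).$$
Nodes on both half-lines would require a passage through zero, and so $c_2<0$. The right-hand side would then be positive at two values of $\xi$ of opposite signs. This is impossible.

*Three steps are impossible.* If $b\equiv0$, there is neither a crossing nor a node. Otherwise $b$ vanishes for at most one value of $|y|$. Since $a'$ is even, a start and a stop cannot both occur.

Three steps would thus consist of a crossing, a node, and a start or stop at some $|y|=s_*$. In that case $c_2<0<c_3$, and
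$$b=c_3(|y|-s_*),\qquad a=c_5y(y^2-s_*^2).$$
The node has $s=|\xi|\in(0,s_*)$. On its half-line,
$$\Delta=(s_*-s)\big[c_3^2(s_*-s)+\kappa s(s+s_*)\big],\qquad\kappa=\pm4c_5.$$
A root in $(0,s_*)$ requires $\kappa<0$. The roots of the bracket then have opposite signs and are simple. This contradicts the multiplicity of the node.

**Two steps may fail.** Let $y$ rest at $0$, move to $1$ in finite time according to $\dot y=\sqrt{y-y^3}$, and then rest at $1$. The identity $|v|v-y+y^3=0$ holds throughout. During the motion, $\ddot y=(1-3y^2)/2$, so the two jumps of $\ddot y$ are $1/2$ and $1$.

Shifting and rescaling time, and rescaling $y$, preserve the span of the entries of $\Phi_{wr}$. These operations give every two-step staircase with $\rho_2=2\rho_1$. ∎
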